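# On the Power of Noisy Gradient Descent at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a freely chosen model can simulate any learning algorithm when its gradients are nearly exact. When they are very noisy, it is limited to statistical queries. Much less is known between these extremes, especially when training examples are reused. We determine the power of gradient descent with Gaussian noise at every noise level. Let $\rho$ be the total squared signal-to-noise ratio of one example over the whole run. We show that noisy gradient methods are equivalent, up to polynomial factors in sample size, to learners that see each example once and extract $\Theta(\rho)$ bits from it, up to an additive logarithmic term. The result is distribution-free. It holds for any model size, optimizer and number of epochs, and it accounts for amplification by subsampling. The overhead in sample size does not depend on $\rho$. The main tool is an inequality for adaptive Gaussian-noised sums, which bounds the effect of changing the distribution of all records by the effects of changing one record only.

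## 1 Introduction

Many training algorithms add Gaussian noise to their gradients. Differentially private stochastic gradient descent (DP-SGD) does so to protect training records (Abadi et al., 2016), and stochastic gradient Langevin dynamics (SGLD) does so to sample from a posterior (Welling and Teh, 2011). It is natural to ask which problems such algorithms can learn when the architecture, training loss and optimizer may be chosen freely.

The answer is known at two extremes. Abbe and Sandon (2020) showed that single-example SGD with very small noise can simulate any sample-based learner, whereas noisy gradient descent with very large batches fails on problems such as parities. Abbe et al. (2021) studied gradients of limited precision. They proved equivalence with sample-based (PAC) learning at fine precision, and with statistical query (SQ) learning (Kearns, 1998) at coarse precision. Their results leave an intermediate regime open. For Gaussian noise, we know of no earlier characterization of the corresponding regime.

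The difficulty comes from combining shared noise with data reuse. A single noise vector hides every record in the batch. One can divide it among the $n$ records and treat them separately, but this multiplies each record's squared signal-to-noise ratio by $n$. One can instead replace the records one at a time, as in a hybrid argument. With reuse, however, the queries put to a record depend on the records that have already been replaced.

In this paper, we resolve the question for Gaussian noise. A noisy gradient method with total squared signal-to-noise ratio $\rho$ per record can be matched, on every distribution at once, by a one-pass learner that reads $O(\rho+\log n)$ bits from each of polynomially many records. Conversely, plain one-pass noisy SGD can match any such learner. Thus data reuse, large batches, correlated noise and adaptive optimizers are together worth at most a polynomial factor in sample size and, beyond the logarithmic term, a constant factor in $\rho$. SQ and PAC learning are the two ends of a strict hierarchy, and the levels in between are not determined by SQ complexity.

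## 2 Preliminaries

Records lie in a finite set $\mathcal X$ with $|\mathcal X|\le 2^d$, $d\ge1$. We fix a hypothesis set $\mathcal H$ and an evaluation loss $\ell:\mathcal H\times\mathcal X\to[0,1]$. If a learner $\mathcal A$ outputs $h$ from i.i.d. records with law $P$, its risk is
$$\mathrm{err}(\mathcal A,P)=\mathbb E\,\ell(h,x_0),$$
where $x_0\sim P$ is a fresh record. Total variation distance is denoted $\mathrm{TV}$. Logarithms and entropies are natural unless marked otherwise. The letters $c,C$ denote positive absolute constants.

### 2.1 Noisy Gradient Methods

**Definition 1 (Noisy gradient method).** Each record $x_i$, $i\in[n]$, has a hidden seed $\omega_i$. The seeds are independent of each other and of the data. In rounds $t=1,\dots,T$ the method observes
$$Y_t=\sum_{i=1}^n u_{t,i}(x_i,\omega_i;Y_{<t})+B_t,\qquad B_t\sim N(0,I_p),$$
where the $u_{t,i}$ are measurable and each $B_t$ is drawn independently. Its output is a function of the transcript $Y=(Y_1,\dots,Y_T)$.

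Typically $u_{t,i}$ is the clipped gradient of record $i$ divided by the noise standard deviation, and is zero when $i$ is outside the batch. Public randomness, such as initialization or shuffling, can be read from a first round with $u=0$. For a full transcript $y$, we write
$$u_i^y(x,\omega)=\big(u_{t,i}(x,\omega;y_{<t})\big)_{t\le T}\in\mathbb R^{pT}.$$

**Definition 2 (Exposure).** A method has exposure $\rho$ if either of the following holds.

(a) $\|u_i^y(x,\omega)\|^2\le\rho$ for all $i,y,x,\omega$.

(b) $u_{t,i}=\omega_{t,i}\,g_{t,i}(x_i;Y_{<t})$, where the $\omega_{t,i}\sim\mathrm{Bernoulli}(\gamma_t)$ are independent, $\|g_{t,i}\|\le1/\sigma_t\le1$, and $\sum_t\gamma_t^2/\sigma_t^2\le\rho$.

Case (a) covers full batches and any public batch schedule, at any noise level. It also covers linearly correlated noise. Indeed, for an invertible lower-triangular matrix $A$, observing the gradient sums $G$ as $G+A^{-1}B$ is the same as observing $AG+B$.

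Case (b) is DP-SGD with sampling rates $\gamma_t$ and noise multipliers $\sigma_t$. Here $\rho$ is the quantity that governs the moments accountant of Abadi et al. (2016). SGLD has the same form (Wang et al., 2015; Li et al., 2017). With gradient bound $L$, step sizes $\eta_t$ and inverse temperature $\beta$ on the average loss, its exposure is $\beta L^2\sum_t\eta_t/(2n^2)$, provided $\sigma_t\ge1$.

### 2.2 Learning from Few Bits per Record

**Definition 3 (One-pass $b$-bit learner).** A deterministic one-pass $b$-bit learner processes $N$ records in order. From record $j$ it obtains only a message $q_j(x_j)\in\{0,1\}^b$, where the function $q_j$ may depend on earlier messages. Its output is a function of the messages. A randomized learner is a finite mixture of deterministic ones.

Models of this kind were studied by Ben-David and Dichterman (1998), Shamir (2014) and Steinhardt et al. (2016).

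### 2.3 Two Hypercontractive Inequalities

The first is a special case of the reverse hypercontractive inequality of Borell (1982). See Mossel et al. (2013) for the two-function form. Negative correlation reduces to positive correlation by reflecting one of the functions.

**Lemma 1.** Let $(G,G')$ be jointly Gaussian vectors, each standard, with $\mathbb E[G'G^\top]=-\frac12I$. For every measurable $g\ge0$,
$$\mathbb E[g(G)g(G')]\ge\big(\mathbb E\sqrt{g(G)}\big)^4 .$$

The second is Bonami's inequality (O'Donnell, 2014, Chapter 9). It is used only in Section 4.

**Lemma 2.** For $f:\{\pm1\}^m\to\mathbb R$ and $q\ge2$,
$$\Big(\sum_{|s|=k}\hat f(s)^2\Big)^{1/2}\le(q-1)^{k/2}\|f\|_{q/(q-1)} .$$

## 3 Analysis of Noisy Gradient Methods

We first state the equivalence and compare it with earlier simulations. We then give the inequality on which it rests. Proofs are in the Supplementary Material (SM).

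### 3.1 Equivalence with one-pass learning

**Theorem 3.** Let $\mathcal A$ be a noisy gradient method with $n$ records and exposure $\rho$, and let $\alpha\in(0,\frac12]$. There is a one-pass $b$-bit learner $\mathcal B$ with $N$ records, where
$$b\le29\rho+C\log\frac n\alpha,\qquad N\le C\,\frac{n^{10}d^2}{\alpha^{10}},$$
such that
$$\mathrm{err}(\mathcal B,P)\le\mathrm{err}(\mathcal A,P)+\alpha\quad\text{for every distribution }P\text{ on }\mathcal X.$$

*Proof.* See Section C of the SM.

The converse needs only the simplest noisy gradient method.

**Theorem 4.** Let $\mathcal B$ be a one-pass $b$-bit learner with $N$ records, let $\alpha\in(0,\frac12]$, and put $\rho=32\big(b+\log(2N/\alpha)\big)$. There are a training loss $\lambda(w,x)$ and a regularizer $r(w)$ on $\mathbb R^b$, differentiable almost everywhere and with $\|\nabla_w\lambda\|^2\le\rho$, such that the following holds. From a suitable random initialization, run
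$$w_t=w_{t-1}-\nabla r(w_{t-1})-\nabla_w\lambda(w_{t-1},x_t)-B_t,\qquad t=1,\dots,N.$$
This method has exposure $\rho$. A fixed function of $w_N$ has risk at most $\mathrm{err}(\mathcal B,P)+\alpha$ for every $P$.

*Proof.* See Section D of the SM.

**Remark 1.** Combining the theorems, every noisy gradient method is matched by one-pass, single-example noisy SGD with exposure $O(\rho+\log(nd/\alpha))$ and polynomially many records. None of the bounds depends on the number of rounds $T$ or the dimension $p$.

**Remark 2.** The theorems compare sample sizes, with computation unrestricted. The learner in Theorem 3 comes from a minimax argument and depends on $\ell$. We do not claim that it is efficient, and we have not optimized the exponents.

The general simulation previously available splits the noise among the records; see, e.g., Asi et al. (2026). It produces an interactive protocol with exposure $n\rho$ per record. Once $n\rho$ exceeds a constant multiple of $d$, this is enough to transmit a whole record, so the simulation imposes no restriction. Moreover, the standard way to remove interaction from a $b$-bit protocol costs a factor exponential in $b$ (Steinhardt et al., 2016). Theorem 3 avoids both losses.

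### 3.2 A one-record bound

Write the noise as $B=Z+W$, where $Z\sim N(0,\frac13I)$ and $W\sim N(0,\frac23I)$ are independent.

**Definition 4 (Probe).** Fix a distribution $Q$ and an index $i$. On input $x$, the probe $\mathsf C_{Q,i}$ sets $x_i=x$, draws the other records i.i.d. from $Q$, and runs the method. It outputs
$$(Y,\zeta_i),\qquad \zeta_i=u_i^Y(x_i,\omega_i)+Z.$$
We write $\mathsf C_{Q,i}(P)$ for the law of the output when $x\sim P$.

A probe involves only one real record, so whoever holds that record can run it alone. The next theorem shows that if no probe distinguishes $P$ from $Q$, then the method cannot distinguish them either.

**Theorem 5.** Consider any noisy gradient method, with no assumption on its exposure. Let $\mathsf Y_P$ be the law of its transcript when the records are i.i.d. from $P$. For all $P$ and $Q$,
$$\mathrm{TV}(\mathsf Y_P,\mathsf Y_Q)\le2\sum_{i=1}^n\mathrm{TV}\big(\mathsf C_{Q,i}(P),\mathsf C_{Q,i}(Q)\big)^{1/4}.$$

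*Proof.* See Section A of the SM.

An ordinary hybrid argument gives a similar bound in which some of the other records have law $P$. A simulator cannot use that bound, because it does not know $P$. The probes in Theorem 5 depend on $Q$ alone.

Exposure enters only through the number of bits needed to transmit a probe.

**Lemma 6.** Suppose the method has exposure $\rho$, and let $\kappa\in(0,\frac12]$. For every $Q$ and $i$, there is a public-coin encoding of $x$ into $29\rho+C\log(1/\kappa)$ bits with the following property. For every $x$, the decoded output has law within total variation $\kappa$ of the output of $\mathsf C_{Q,i}$ on $x$.

*Proof.* See Section B of the SM.

One obstacle remains in proving Theorem 3. Finding a $Q$ whose probes match those of the true $P$ may require $e^{\Omega(\rho)}$ records, since it includes learning a distribution on $\Omega(\rho)$-bit strings. We therefore put a prior on $P$ and replace $P$ by its predictive distribution given a finite ghost sample. The method cannot tell the two apart, as far as its average risk is concerned. The ghost sample has polynomial entropy, so only polynomially many probes can be informative about it.

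## 4 Applications

### 4.1 The two ends of the scale

If $\rho=O(\log(nd/\alpha))$, then $2^b$ in Theorem 3 is polynomial. Each message can then be simulated by estimating the probabilities of its $2^b$ values with statistical queries. Thus multi-epoch DP-SGD and SGLD with logarithmic exposure are no stronger than SQ learning, up to polynomial factors.

At the other end, Theorem 4 with $b=d$ shows that exposure $O(d+\log(N/\alpha))$ suffices to match any learner that uses $N$ records.

### 4.2 The levels in between

Theorem 3 turns every lower bound for one-pass $b$-bit learners into a lower bound for noisy gradient methods. We illustrate this with parities under the zero-one loss. For $s\subseteq[m]$, let $P_s$ be the law of $(a,\prod_{j\in s}a_j)$, where $a$ is uniform on $\{\pm1\}^m$.

**Proposition 7.** Let $m\ge C$, and let $\mathcal A$ have $n$ records and exposure $\rho$.

1. If $\mathrm{err}(\mathcal A,P_s)\le\frac14$ for all $s$, then $\rho+\log n\ge cm$.
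2. If $1\le k\le m/2$ and $\mathrm{err}(\mathcal A,P_s)\le\frac14$ for all $|s|=k$, then
$$Cn^{10}m^2\ge\Big(\frac{m}{C(\rho+k+\log n)}\Big)^{k/2}.$$

*Proof.* See Section E of the SM.

By Theorem 4 and Gaussian elimination, exposure $O(m)$ and $O(m)$ records suffice for all parities on $m$ bits. Part 1 therefore gives a strict hierarchy. Whenever $\rho=\omega(\log d)$ and $\rho=o(d)$, multiplying $\rho$ by a large constant enlarges the set of problems learnable from $\mathrm{poly}(d)$ records.

Part 2 shows that SQ complexity does not describe these levels. Take $\rho=C\sqrt m$ and compare two problems.

- Parities of the first $\sqrt m$ coordinates have SQ complexity $2^{\Omega(\sqrt m)}$ (Kearns, 1998). They are learnable at this exposure from $O(\sqrt m)$ records.
- Parities of size $\lceil\log m\rceil$ have much smaller SQ complexity, $m^{O(\log m)}$. They require $m^{\Omega(\log m)}$ records at this exposure.

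A simulation with overhead $e^{\Omega(\rho)}$ could not give the second conclusion. That conclusion holds for any $\rho\le m^{1-\Omega(1)}$, and it extends to polynomial-size decision trees and DNF formulas, which contain these parities.

## 5 Related Work

The closest works are Abbe and Sandon (2020) and Abbe et al. (2021). Our notion of simulation, which compares risks on every distribution, is taken from the latter. Their errors come from adversarial rounding, and our theorems do not settle the intermediate regime of that model. Dandi et al. (2024) and Kovačević et al. (2026) show that reusing data helps particular gradient methods on particular targets. This is consistent with Theorem 3, which permits polynomial gains and a change of model. Barzilai and Shamir (2026) discuss why SQ lower bounds do not automatically apply to SGD, and prove direct lower bounds for multi-index models.

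Noisy sums were proposed as a private interface by Blum et al. (2005). Kasiviswanathan et al. (2011) related local privacy to SQ learning and showed that parities are privately learnable with a trusted curator. Cheu and Ullman (2021) proved lower bounds for pan-private algorithms by a hybrid argument over a single pass. Asi et al. (2026) give a lower bound for selection from Gaussian-noised aggregates. Additivity over records is essential in our results: with general low-sensitivity queries, Gaussian noise suffices for nearly optimal selection (Leeman and Manurangsi, 2025).

When players send separate messages, inequalities like Theorem 5 follow from the product structure of transcripts (Jayram, 2009; Braverman et al., 2016). Shared noise destroys that structure, and we use reverse hypercontractivity in its place. Lemma 6 combines a moment computation in the style of Abadi et al. (2016) with channel simulation by rejection sampling (Harsha et al., 2010; Feldman and Talwar, 2021). Conditioning on a sample to obtain approximate independence is the entropy argument used in correlation rounding and finite de Finetti theorems (Raghavendra and Tan, 2012; Gavalakis and Kontoyiannis, 2021).

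## 6 Conclusion

Up to polynomial factors in sample size, gradient descent with Gaussian noise learns what can be learned in one pass from a limited number of bits per example. Beyond a logarithmic term, that number is proportional to the exposure of an example. Three questions remain. We do not know the exact constant relating exposure to bits, or whether the simulation can be made computationally efficient. Also, exposure charges for the whole trajectory, and a smaller quantity may govern special dynamics that reveal only their last iterate.

# Supplementary Material

## A Proof of Theorem 5

**Step 1: the likelihood ratio for one record.** Fix $i$ and let $\mathbf r=(x_j,\omega_j)_{j\ne i}$. Let $\varphi_v$ be the density of $N(0,vI)$ on $\mathbb R^{pT}$. Condition on $\mathbf r$ and on $(x_i,\omega_i)=(x,\omega)$. Multiplying the conditional densities of successive rounds shows that $(Y,W)$ has density
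$$\varphi_{2/3}(w)\,\varphi_{1/3}\big(z-u_i^y(x,\omega)\big),\qquad z=y-w-\sum_{j\ne i}u_j^y(x_j,\omega_j).$$
Here $z$ is the value of $\zeta_i$. In particular, $\zeta_i$ is a function of $(\mathbf r,Y,W)$.

Call the run in which $u_i$ is replaced by zero the *deleted run*. In that run $\zeta_i=Z$. Averaging over $\omega$, the law of $(\mathbf r,Y,W)$ given $x_i=x$ has density $F_{i,x}(Y,\zeta_i)$ with respect to the deleted run, where
$$F_{i,x}(y,z)=\mathbb E_{\omega_i}\exp\Big(3\langle z,u_i^y(x,\omega_i)\rangle-\tfrac32\|u_i^y(x,\omega_i)\|^2\Big).\tag{1}$$
This function is positive and finite. It does not depend on the law of the other records. Define
$$L_i=\frac{\sum_xP(x)F_{i,x}}{\sum_xQ(x)F_{i,x}},\qquad f_i=(1-L_i)_+\in[0,1].$$

Let $\mathbb P_i$ and $\mathbb E_i$ refer to the run in which records $1,\dots,i$ have law $P$ and the others have law $Q$, all independent. For every event $E$ determined by $(\mathbf r,Y,W)$,
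$$\mathbb P_i(E)=\mathbb E_{i-1}\big[L_i(Y,\zeta_i)\mathbf 1_E\big].\tag{2}$$
Since $L_i$ is a function of the probe output, it is also the likelihood ratio of $\mathsf C_{Q,i}(P)$ to $\mathsf C_{Q,i}(Q)$. Hence
$$\delta_i:=\mathrm{TV}\big(\mathsf C_{Q,i}(P),\mathsf C_{Q,i}(Q)\big)=\mathbb E_0f_i(Y,\zeta_i).\tag{3}$$

**Step 2: a second copy of $Z$, built from $W$.** Let $\xi\sim N(0,\frac16I)$ be independent of everything else, and put $Z'=W/2+\xi$. In each coordinate,
$$\mathrm{Var}\,Z=\mathrm{Var}\,Z'=\mathrm{Cov}(Z,B)=\mathrm{Cov}(Z',B)=\tfrac13,\qquad\mathrm{Cov}(Z,Z')=0.$$
So the residuals $Z-B/3$ and $Z'-B/3$ are jointly independent of $B$. They have variance $2/9$ and covariance $-1/9$.

Let $\mathcal G$ be generated by $B$, the records and the seeds. Both $Y$ and $U_i:=u_i^Y(x_i,\omega_i)$ are $\mathcal G$-measurable. Given $\mathcal G$, the vectors $Z$ and $Z'$ are jointly Gaussian, have the same law, and have correlation $-\frac12$. This holds under every $\mathbb P_j$.

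For thresholds $\tau_i>0$, define
$$M_i=\mathbb E_\xi\,f_i(Y,U_i+W/2+\xi),\qquad G_i=\{M_i\le\tau_i\}.$$
The variable $M_i$ is a function of $(Y,W,x_i,\omega_i)$ only. Because $Z$ and $Z'$ have the same conditional law, (3) gives $\mathbb E_0M_i=\delta_i$. By Markov's inequality,
$$\mathbb P_0(G_i^c)\le\delta_i/\tau_i.\tag{4}$$

**Step 3: $G_i$ controls the likelihood ratio in every hybrid.** We claim that for all $j$,
$$\mathbb E_j\big[f_i(Y,\zeta_i)\mathbf 1_{G_i}\big]\le\tau_i^{1/3}.\tag{5}$$
Condition on $\mathcal G$. Since $W=B-Z$, the integrand equals $g(Z)$, where
$$g(z)=f_i(Y,U_i+z)\,\mathbf 1\{M_i(Y,B-z,x_i,\omega_i)\le\tau_i\}\in[0,1].$$
Put $a=\mathbb E[g(Z)\mid\mathcal G]$. Dropping the indicator from $g(Z')$ and integrating over $\xi$ gives
$$\mathbb E[g(Z)g(Z')\mid\mathcal G]\le\mathbb E[g(Z)f_i(Y,U_i+Z')\mid\mathcal G]=\mathbb E[g(Z)M_i\mid\mathcal G]\le\tau_i a.$$
By Lemma 1 and $\sqrt g\ge g$, the left side is at least $a^4$. Thus $a\le\tau_i^{1/3}$, which proves (5).

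**Step 4: the hybrid argument.** For a measurable set $A$ of transcripts, let
$$E_i=\{Y\in A\}\cap G_{i+1}\cap\dots\cap G_n,\qquad 0\le i\le n.$$
The event $E_i$ is determined by $Y$, $W$, and the records and seeds with index greater than $i$. So (2) applies to it. Using $L_i\ge1-f_i\ge0$, the identity $E_{i-1}=E_i\cap G_i$, and (5),
$$\mathbb P_i(E_i)\ge\mathbb E_{i-1}\big[(1-f_i(Y,\zeta_i))\mathbf 1_{E_i\cap G_i}\big]\ge\mathbb P_{i-1}(E_{i-1})-\tau_i^{1/3}.$$
Summing over $i$ and applying (4) yields
$$\mathbb P_n(Y\in A)\ge\mathbb P_0(Y\in A)-\sum_{i=1}^n\Big(\frac{\delta_i}{\tau_i}+\tau_i^{1/3}\Big).$$
Take $\tau_i=\delta_i^{3/4}$, or let $\tau_i\downarrow0$ when $\delta_i=0$. The supremum over $A$ gives the theorem. ∎

## B Proof of Lemma 6

Let $\nu$ be the law of $(Y,Z)$ in the deleted run, with the other records drawn from $Q$. By Section A, the probe output on $x$ has density $F_x=F_{i,x}$ with respect to $\nu$. We first show that
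$$\int F_x^2\,d\nu\le e^{20\rho}.\tag{6}$$
In the deleted run, $Z_t$ is independent of all earlier rounds. For fixed $(x,\omega)$, the vector $u_{t,i}(x,\omega;Y_{<t})$ is determined by those rounds.

In case (a), write $u=u_i^Y(x,\omega)$. Jensen's inequality applied to (1) gives
$$F_x^2\le e^{3\rho}\,\mathbb E_\omega\exp\big(6\langle Z,u\rangle-6\|u\|^2\big).$$
For each $\omega$, the exponential is a product over rounds of factors with conditional mean one. So $\int F_x^2\,d\nu\le e^{3\rho}$.

In case (b), write $g_t=g_{t,i}(x;Y_{<t})$. Then
$$F_x=\prod_t\Big(1-\gamma_t+\gamma_te^{3\langle Z_t,g_t\rangle-\frac32\|g_t\|^2}\Big).$$
The $t$-th factor has conditional second moment $1+\gamma_t^2(e^{3\|g_t\|^2}-1)$. Since $\|g_t\|\le1/\sigma_t\le1$, convexity bounds this by $1+(e^3-1)\gamma_t^2/\sigma_t^2$. Successive conditioning and $e^3-1<20$ prove (6).

Now set $M=e^{20\rho}/\kappa$ and $L=\lceil2M\log(2/\kappa)\rceil$. The public coins are independent draws $V_1,\dots,V_L\sim\nu$ and $A_1,\dots,A_L\sim\mathrm{Unif}[0,1]$. The message is the first index $l$ with $MA_l\le F_x(V_l)$, or $0$ if there is none. The decoder returns $V_l$, or $V_1$ when the message is $0$.

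Since $(F-M)_+\le F^2/(4M)$, inequality (6) gives
$$a_x:=\int\min(F_x,M)\,d\nu\ge1-\kappa/4.$$
The message is $0$ with probability $(1-a_x/M)^L\le\kappa/2$. Otherwise the decoded output has density $\min(F_x,M)/a_x$, which is within total variation $1-a_x\le\kappa/4$ of $F_x$. The total error is at most $\kappa$. The message length is $\lceil\log_2(L+1)\rceil\le29\rho+C\log(1/\kappa)$. ∎

## C Proof of Theorem 3

Set
$$\kappa=\frac13\Big(\frac{\alpha}{8n}\Big)^4,\qquad J=\Big\lceil\frac{8nd}{\alpha^2}\Big\rceil,\qquad K=nJ,\qquad N=\Big\lceil\frac{Kd}{2\kappa^2}\Big\rceil.$$
Let $b$ be the message length from Lemma 6. Then $b$ and $N$ satisfy the stated bounds.

Fix a finitely supported prior $\Pi$ on distributions. We first construct a learner whose average risk under $\Pi$ exceeds that of $\mathcal A$ by at most $\alpha/2$. Draw $P\sim\Pi$. Given $P$, the learner's records are i.i.d. from $P$. So is an independent ghost sequence $X_1,X_2,\dots$, which the learner never sees.

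**Step 1: the learner.** Let $\mathcal T_j$ denote the public coins and messages of the first $j$ steps. At step $j$, the learner computes the predictive distribution
$$Q_j=\mathbb E[P\mid\mathcal T_{j-1}].$$
It publicly chooses a uniform index $i\in[n]$. It then applies the encoding of $\mathsf C_{Q_j,i}$ from Lemma 6 to its $j$-th record, with fresh coins.

By the chain rule,
$$\sum_{j=1}^NI(X_{\le K};\mathcal T_j\mid\mathcal T_{j-1})\le H(X_{\le K})\le Kd.$$
So there is a deterministic index $j\le N$, depending on $\Pi$, such that
$$I(X_{\le K};\mathcal T_j\mid\mathcal T_{j-1})\le2\kappa^2.\tag{7}$$
Write $\mathcal T=\mathcal T_{j-1}$ and $Q=Q_j$. The learner stops after $j-1$ steps, draws $n$ synthetic records from $Q$, and returns the output of $\mathcal A$ on them. Step $j$ is used only in the analysis.

**Step 2: a substitute for $P$.** Let $H_k=H(X_{k+1}\mid X_{\le k},\mathcal T)$. The ghost sequence is exchangeable given $\mathcal T$, so
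$$d\ge H_0\ge H_1\ge\dots\ge0.$$
Hence some $k\in\{0,n,\dots,(J-1)n\}$ satisfies $H_k-H_{k+n}\le d/J$. Put
$$P_*=\mathbb E[P\mid X_{\le k},\mathcal T].$$
Let $\mu$ be the conditional law of $(X_{k+1},\dots,X_{k+n+1})$ given $(X_{\le k},\mathcal T)$. All its marginals equal $P_*$. Therefore
$$\mathbb E\,\mathrm{KL}\big(\mu\,\|\,P_*^{\otimes(n+1)}\big)=\sum_{l=0}^n(H_k-H_{k+l})\le\frac{nd}J\le\frac{\alpha^2}8.$$
By Pinsker's and Jensen's inequalities, $\mathbb E\,\mathrm{TV}(\mu,P_*^{\otimes(n+1)})\le\alpha/4$.

Use the first $n$ of these records to train $\mathcal A$ and the last to test it. Under $\mu$, the overall expected loss is $\mathbb E\,\mathrm{err}(\mathcal A,P)$. Since the loss lies in $[0,1]$,
$$\mathbb E\,\mathrm{err}(\mathcal A,P_*)\le\mathbb E\,\mathrm{err}(\mathcal A,P)+\alpha/4.\tag{8}$$

**Step 3: the probes do not separate $P_*$ from $Q$.** The learner's $j$-th record has conditional law $P_*$ given $(X_{\le k},\mathcal T)$, and conditional law $Q$ given $\mathcal T$. Thus $I(X_{\le k};\mathcal T_j\mid\mathcal T)$ is the expected KL divergence between the outcomes of step $j$ under these two input laws. By (7) and $k\le K$, it is at most $2\kappa^2$.

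Let $\widetilde{\mathsf C}_{Q,i}$ denote the encoded and then decoded probe. Data processing, followed by Pinsker's and Jensen's inequalities, gives
$$\mathbb E\,\frac1n\sum_{i=1}^n\mathrm{TV}\big(\widetilde{\mathsf C}_{Q,i}(P_*),\widetilde{\mathsf C}_{Q,i}(Q)\big)\le\kappa.$$
By Lemma 6, the same bound holds for the exact probes with $3\kappa$ in place of $\kappa$. Apply Theorem 5 to each realization of $(P_*,Q)$. Concavity of $t\mapsto t^{1/4}$ gives
$$\mathbb E\,\mathrm{TV}(\mathsf Y_{P_*},\mathsf Y_Q)\le2n(3\kappa)^{1/4}=\alpha/4.\tag{9}$$

**Step 4: the average risk.** Condition on $(X_{\le k},\mathcal T)$. A fresh test record then has law $P_*$. It is independent of the learner's output, which is distributed as the output of $\mathcal A$ on records from $Q$. By (9) and (8), the learner's average risk is at most
$$\mathbb E\,\mathrm{err}(\mathcal A,P_*)+\alpha/4\le\mathbb E\,\mathrm{err}(\mathcal A,P)+\alpha/2.$$
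Generate all the learner's random choices from a seed that is independent of $P$ and the records. Some value of this seed gives a deterministic learner with the same bound.

**Step 5: removing the prior.** The vectors $\ell(h,\cdot)$ lie in $[0,1]^{\mathcal X}$. So a finite set $\mathcal H'\subseteq\mathcal H$ approximates all of them within $\alpha/2$ in the supremum norm. Let $\mathfrak B$ be the finite set of deterministic one-pass $b$-bit learners with $N$ records and outputs in $\mathcal H'$. This set does not depend on $\Pi$. Rounding the outputs in Step 4 shows that
$$\sup_\Pi\ \min_{\mathcal B\in\mathfrak B}\ \mathbb E_{P\sim\Pi}\big[\mathrm{err}(\mathcal B,P)-\mathrm{err}(\mathcal A,P)\big]\le\alpha.$$
The payoff is bounded and one player has finitely many strategies, so the minimax theorem applies. It gives a mixture over $\mathfrak B$ whose excess risk is at most $\alpha$ for every $P$. ∎

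## D Proof of Theorem 4

A maximal $\frac12$-separated subset of the unit ball of $\mathbb R^b$ is a $\frac12$-cover, so it has at least $2^b$ points. Choose distinct codewords $c_a$, $a\in\{0,1\}^b$, from such a set.

View $\mathcal B$ as a finite forest with a random root. Each internal node $v$ has a message function $q_v$ and children $va$. Each leaf carries a hypothesis. Choose a radius $\Lambda$ with
$$\mathbb P(\|B_t\|+\sqrt\rho\ge\Lambda)\le\frac{\alpha}{2N}.$$
Place pairwise disjoint open balls of radius $\Lambda$ in $\mathbb R^b$: one ball $D_v$ with center $z_v$ for each internal node $v$, and one starting ball for each root.

A point of a starting ball *encodes* the corresponding root. A point $w\in D_v$ encodes the child $va$ if $a$ is the unique minimizer of $\|z_v-w-\sqrt\rho\,c_a\|$. On the open set that encodes an internal node $v$, define
$$r(w)=\tfrac12\|w-z_v\|^2,\qquad\lambda(w,x)=\sqrt\rho\,\langle c_{q_v(x)},w\rangle.$$
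Set both functions and their gradients to zero elsewhere. The boundaries of these sets have measure zero. Each record is used once and $\|\nabla_w\lambda\|^2\le\rho$, so the exposure is $\rho$.

Initialize at the center of the starting ball of a root drawn as in $\mathcal B$. If $w_{t-1}$ encodes an internal node $v$, then
$$w_t=z_v-\sqrt\rho\,c_{q_v(x_t)}-B_t.$$
This point leaves $D_v$ with probability at most $\alpha/(2N)$. A given wrong codeword is at least as close as the correct one only if a standard Gaussian is at least $\sqrt\rho/4$. The probability that this happens for some wrong codeword is at most $2^be^{-\rho/32}\le\alpha/(2N)$.

By a union bound, with probability at least $1-\alpha$ the final point $w_N$ encodes the leaf that $\mathcal B$ reaches on the same records. Output the hypothesis at the encoded leaf, or a fixed hypothesis if there is none. ∎

## E Proof of Proposition 7

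We combine Theorem 3 with a standard Fourier bound for limited communication; compare Steinhardt et al. (2016). Let $\mathcal S$ be the family of sets $s$ under consideration. Since $m\ge C$, we may assume $|\mathcal S|\ge64$.

Apply Theorem 3 with $\alpha=\frac18$ and select the best component of the mixture. This gives a deterministic learner with
$$b\le29\rho+C\log(8n),\qquad N\le Cn^{10}m^2,$$
whose error, averaged over $s\in\mathcal S$, is at most $\frac38$.

Let $Q$ be uniform on $\{\pm1\}^m\times\{\pm1\}$. A classifier $h$ has error $\frac12-\frac12\hat h(s)$ under $P_s$. By Parseval's identity, its average error over $\mathcal S$ is at least $\frac12-\frac12|\mathcal S|^{-1/2}\ge\frac7{16}$. So the message sequences under $P_s$ and under $Q$ have average total variation distance at least $\frac1{16}$.

Coupling the messages one at a time bounds this distance by the sum of the one-step distances, with histories drawn under $Q$. Hence $N\theta\ge\frac1{16}$, where
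$$\theta=\max_{\phi:\mathcal X\to\{0,1\}^b}\ \frac1{|\mathcal S|}\sum_{s\in\mathcal S}\mathrm{TV}\big(\phi(P_s),\phi(Q)\big).$$

Fix $\phi$. For each message $e$, put $\mu_e=Q(\phi=e)$ and $f_e(a)=\mathbb E_y[y\,\mathbf 1\{\phi(a,y)=e\}]$, where $y$ is a uniform sign. Then $|f_e|\le1$, $\mathbb E|f_e|\le\mu_e$, and $P_s(\phi=e)-Q(\phi=e)=\hat f_e(s)$. By the Cauchy–Schwarz inequality, the average distance for $\phi$ is at most
$$|\mathcal S|^{-1/2}\sum_e\Big(\sum_{s\in\mathcal S}\hat f_e(s)^2\Big)^{1/2}.\tag{10}$$

For part 1, Parseval's identity bounds (10) by
$$2^{-m/2}\sum_e\sqrt{\mu_e}\le2^{(b-m)/2}.$$
Thus $m\le b+2\log_2(16N)$. For $m\ge C$, this gives $\rho+\log n\ge cm$.

For part 2, take $q=\max(b,2k)/k\ge2$. Lemma 2 bounds the $e$-th summand in (10) by $q^{k/2}\mu_e^{1-1/q}$. By concavity,
$$\sum_e\mu_e^{1-1/q}\le2^{b/q}\le2^k.$$
Since $|\mathcal S|\ge(m/k)^k$, we obtain
$$\theta\le\Big(\frac{4\max(b,2k)}m\Big)^{k/2}.$$
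Substituting the bounds on $b$ and $N$ into $N\theta\ge\frac1{16}$ completes the proof. ∎
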